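# Maximal Scheduling with Static Priorities: Exact Stability Region and Optimal Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximal scheduling with one static priority vector in single-hop wireless networks described by an interference graph. A rate vector counts as stable if every arrival process with that long-run rate is rate stable. Li and Negi guaranteed a region $\Lambda_{\sf sp}$ and a scheduling efficiency of $1/\Delta_{\sf sp}$ in this model. We determine the exact stability region of every priority vector, and the exact best efficiency $1/\Delta^\star$ of static priorities on every graph. A priority assignment using $O(N^3)$ operations for $N$ links attains this efficiency and stabilizes all of $\Lambda_{\sf sp}$. It also works online, with increasingly rare updates. On an explicit family of networks its efficiency is at least $1/2$, while the Li–Negi offline assignment and longest-queue-first scheduling both have efficiency $O(N^{-1/2})$. We also characterize the graphs on which static priorities are throughput optimal. Finally, unless P = NP, no polynomial-time assignment attains the entire static-priority region on all graphs.

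## I. Introduction

A wireless scheduler must choose a set of non-interfering links in every time slot. Max-weight scheduling [2] is throughput optimal, but each of its decisions is an NP-hard problem. Maximal scheduling [3] is far simpler, but it can lose almost all of the capacity.

Li and Negi [1] showed that a static priority vector recovers much of this loss. Their algorithm repeatedly gives the lowest remaining priority to the link whose neighborhood carries the least traffic. Their main theorem states that its online version stabilizes the interior of a region $\Lambda_{\sf sp}$. The resulting efficiency is at least $1/\Delta_{\sf sp}$, where $\Delta_{\sf sp}$ is the prioritized interference degree.

To our knowledge, this remains the best general guarantee for a single priority vector. Larger regions have been obtained with other schedulers. Randomizing among $N+1$ vectors is throughput optimal, after a precomputation that is NP-hard in general [4]. Time sharing among $K$ vectors, with $K$ sub-queues per link, is analyzed in [5]. Longest-queue-first (LQF) scheduling reorders the links in every slot. Its performance is governed by local pooling [6]–[8], and it also stabilizes the interior of $\Lambda_{\sf sp}$ [5]. Policies that use only queue occupancy are studied for special graphs in [9].

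In this paper we keep the scheduler and the arrival model of [1], and find the best efficiency that any choice of priorities can give. The analysis in [1] counts only the neighbors of a link. However, a non-neighbor can help a link, because its transmissions silence their common neighbors. We identify one simple form of this effect, between links that we call *siblings*, and add one rule for it to the algorithm of [1].

Our main result is that this one rule suffices: **on every interference graph, the resulting assignment has the largest efficiency of any static priority assignment**, including assignments that know the rates and have unlimited computing time. The gain over earlier schemes can be unbounded, even against LQF. The cost per slot is unchanged, while computing the priorities takes $O(N^3)$ operations instead of the linear cost stated in [1].

Several tools come from earlier work. Assigning priorities from the lowest upward is the method of [1], [4]. Using independent sets as arrival patterns to force instability follows [1], [3], [7]. Mixtures of maximal independent sets are the basic objects of local pooling [6]–[8]. The sibling rule generalizes the familiar fact that nonadjacent twins can share a color.

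Section II gives the model. Section III determines the stability region and the efficiency, and Section IV treats priority assignment. Section V compares with other schedulers, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Network Model

The interference graph has a set $\mathcal V$ of $N$ links as its vertices, and $\mathcal N_i$ denotes the neighbors of link $i$. In each slot an independent set of backlogged links transmits, one packet per link. Packets arrive at the end of the slot. With cumulative arrivals $A(t)$ and departures $D(t)$, the queues are
$$Q(t)=Q(0)+A(t)-D(t).$$
An arrival process has rate $\lambda\in\mathbb R_+^N$ if $A(t)/t\to\lambda$ almost surely. Arbitrary correlations are allowed. The model of [1] also bounds the arrivals per slot. Our stability proofs do not need this bound, and our unstable examples satisfy it.

Write $\lambda(X)=\sum_{j\in X}\lambda_j$. For $i\in S\subseteq\mathcal V$, let
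$$B_S(i)=(\{i\}\cup\mathcal N_i)\cap S .$$
We call $\lambda(B_S(i))$ the *load* of $i$ in $S$.

### B. Maximal Scheduling with Static Priorities

A priority vector $p$ is a permutation of $1,\dots,N$, with $1$ the highest priority. A backlogged link transmits exactly when none of its higher-priority neighbors transmits. Only the relative order of neighbors matters, so priority levels can be reused as in [1]. Put $\mathcal V_i^p=\{j:p_j\le p_i\}$.

### C. Performance Metrics

A scheduler *stabilizes* $\lambda$ if $Q(t)/t\to0$ almost surely, for every initial state and every arrival process of rate $\lambda$. Let $\Lambda_p^\star$ be the set of rates stabilized by $p$, and let $\Lambda^\star=\bigcup_p\Lambda_p^\star$.

No scheduler stabilizes a rate outside $\Lambda_{\sf opt}$, the convex hull of the indicator vectors $\mathbf 1_I$ of independent sets. The *efficiency* of a region $\Lambda$ is
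$$\gamma(\Lambda)=\sup\{\theta:\theta\Lambda_{\sf opt}\subseteq\Lambda\}.$$
The efficiency of a scheme is that of the set of rates it stabilizes.

The region $\Lambda_p$ of [1] requires each link $i$ to have load at most $1$ in $\mathcal V_i^p$. The union of these regions is
$$\Lambda_{\sf sp}=\Big\{\lambda:\ \min_{i\in S}\lambda(B_S(i))\le1\ \text{ for every nonempty }S\subseteq\mathcal V\Big\}.\tag{1}$$
For one inclusion, consider the lowest-priority link of $S$. For the other, repeatedly remove a link of load at most $1$ (see [4]). Finally,
$$\Delta_{\sf sp}=\min_p\max_i\alpha\big(B_{\mathcal V_i^p}(i)\big),$$
where $\alpha$ denotes the independence number.

## III. Maximal Scheduling with Fixed Priorities

### A. Exact Stability Region

A *timetable* on a set $X$ gives a weight $w_I\ge0$ to each independent set $I\subseteq X$, including the empty set. Its *length* is $\sum_Iw_I$. It *serves* $\lambda$ if $\sum_{I\ni j}w_I=\lambda_j$ for all $j\in X$. Equality is essential here. The *free time* of link $i$ is the total weight of the sets disjoint from $\mathcal N_i$.

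For $i\in S$, let $\phi_i(S,\lambda)$ be the least free time of $i$ among timetables on $S\setminus\{i\}$ that have length $1$ and serve $\lambda$. It is $+\infty$ if no such timetable exists. We call $i$ *safe in $S$* if $\lambda_i\le\phi_i(S,\lambda)$.

**Theorem 1.** *A priority vector $p$ stabilizes $\lambda$ if and only if every link $i$ is safe in $\mathcal V_i^p$. The region $\Lambda_p^\star$ is closed.*

*Proof:* See Appendix A. ∎

Informally, the higher-priority links can be made to follow any timetable that serves their rates. Link $i$ is stable if even the worst such timetable leaves it enough room.

The linear program defining $\phi_i$ can be exponentially large, so we need simpler tests. The *rim* $R_S(i)$ is the set of links in $B_S(i)$ that are nonadjacent to some other link of $B_S(i)$. It is empty exactly when $B_S(i)$ is a clique. Two distinct links are *siblings in $S$* if they are nonadjacent and have the same nonempty rim in $S$. A nonempty set is *sibling-free* if it contains no such pair.

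**Lemma 1.** *Link $i$ is safe in $S$ if its load is at most $1$, or if its load is at most that of one of its siblings in $S$.*

**Lemma 2.** *Suppose that $i$ has load greater than $1$ in $S$. If some timetable on $S\setminus\{i\}$ of length at most $1$ serves $\lambda$ and gives $i$ free time less than $\lambda_i$, then $i$ is not safe in $S$.*

*Proof of both lemmas:* See Appendix B. ∎

### B. Scheduling Efficiency

By Lemma 1, the constraint in (1) can be dropped for every set that contains siblings. Define
$$\Lambda_{\sf sib}=\Big\{\lambda:\ \min_{i\in S}\lambda(B_S(i))\le1\ \text{ for every sibling-free }S\Big\}$$
and
$$\delta(S)=\max_{x\in\Lambda_{\sf opt}}\ \min_{i\in S}x(B_S(i)),\qquad \Delta^\star=\max_{S\text{ sibling-free}}\delta(S).$$

**Theorem 2.** *For every interference graph, $1\le\Delta^\star\le\Delta_{\sf sp}$ and*
$$\Lambda_{\sf sp}\ \cup\ \tfrac1{\Delta^\star}\Lambda_{\sf opt}\ \subseteq\ \Lambda_{\sf sib}\ \subseteq\ \Lambda^\star .$$
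*Conversely, for every $\theta>1/\Delta^\star$, some $\lambda\in\theta\Lambda_{\sf opt}$ is stabilized by no priority vector. Hence*
$$\gamma(\Lambda_{\sf sib})=\gamma(\Lambda^\star)=1/\Delta^\star .$$

*Proof:* See Appendix C. ∎

The tightness result in [1] fixes $p$ and then chooses the rates. The converse here needs one rate vector that defeats all $N!$ priority vectors. We start from a mixture of maximal independent sets, in which every link has exactly as much free time as it needs. We then raise all rates slightly, giving much larger increments to links with smaller rims. In a sibling-free set, whichever link comes last cannot absorb its increment.

**Corollary 1.** *The equality $\Lambda^\star=\Lambda_{\sf opt}$ holds if and only if every nonempty $S\subseteq\mathcal V$ contains a link with empty rim or a pair of siblings. In that case $\Lambda_{\sf sib}=\Lambda_{\sf opt}$. This includes all chordal graphs and all distance-hereditary graphs.*

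*Proof:* See Appendix D. ∎

For example, the complete bipartite graph $K_{n,n}$ has $\Delta^\star=1$. In contrast, it has $\Delta_{\sf sp}=n$, and uniform rates show that $\gamma(\Lambda_{\sf sp})\le2/(n+1)$.

## IV. Priority Assignment

### A. An Offline Assignment

The following algorithm takes a rate estimate $\hat\lambda$. It does not need to know $\Delta^\star$, and ties may be broken arbitrarily. Without step 3, it is the removal rule of [1].

> **Algorithm 1: Priority Assignment with Siblings**
>
> 1. Set $S\leftarrow\mathcal V$.
> 2. Choose $k\in S$ minimizing $\hat\lambda(B_S(k))$.
> 3. If this load exceeds $1$ and $S$ contains siblings, take any pair of siblings and let $k$ be the one with the smaller load.
> 4. Set $p_k\leftarrow|S|$ and remove $k$ from $S$.
> 5. If $S\neq\emptyset$, go to step 2. Otherwise return $p$.

**Theorem 3.** *Algorithm 1 uses $O(N^3)$ operations. If $\lambda\in\Lambda_{\sf sib}$, then for $\hat\lambda=\lambda$, and for every $\hat\lambda$ sufficiently close to $\lambda$, its output stabilizes $\lambda$. Its efficiency is therefore $1/\Delta^\star$, the best possible for static priorities on the given graph.*

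*Proof:* See Appendix E. ∎

### B. Online Priority Assignment

Start with any priority vector, and consider an update at the times $t_l=l!$ for $l\ge1$. At time $t_l$, compute $\hat\lambda=A(t_l)/t_l$. Keep the current vector $p$ if $\hat\lambda\in\Lambda_p$, and otherwise run Algorithm 1.

We use growing frames because siblings with equal loads may exchange places infinitely often as the estimate fluctuates. There are only $o(\log t)$ updates by time $t$.

**Theorem 4.**

*(a) The online scheme stabilizes every $\lambda\in\Lambda_{\sf sib}$, including boundary points. If $\lambda$ is in the interior of $\Lambda_{\sf sp}$, its priority vector is eventually constant almost surely.*

*(b) No deterministic causal rule that changes the priority vector only at the times $t_l$ stabilizes a rate outside $\Lambda^\star$. Thus the scheme has optimal efficiency among such rules.*

*Proof:* See Appendix F. ∎

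### C. Complexity of the Full Region

Algorithm 1 has the same efficiency as $\Lambda^\star$. We cannot expect an efficient algorithm to attain every point of that region.

**Theorem 5.** *Given a graph and a rational vector $\lambda$, deciding whether $\lambda\in\Lambda^\star$ is coNP-hard. Unless P = NP, no polynomial-time algorithm returns a stabilizing priority vector for every input with $\lambda\in\Lambda^\star$.*

*Proof:* See Appendix G. ∎

## V. Comparison with Other Schedulers

For $n\ge3$, let $G_n$ have $n$ clusters. Cluster $h$ consists of links $u_{h,a}$ and $v_{h,a}$ for $1\le a\le n$, so $N=2n^2$. Each $u_{h,a}$ conflicts with $v_{h,a}$ and with every link of every other cluster. There are no other conflicts.

**Theorem 6.** *On $G_n$, Algorithm 1 and its online version have efficiency at least $1/2$. Each of the following has efficiency at most $2/n=\sqrt{8/N}$:*

*(a) the offline assignment of [1], given the exact rates;*

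*(b) LQF scheduling, with any tie-breaking rule;*

*(c) the set of convex combinations of $K\le n/2$ points of $\Lambda_{\sf sp}$, which contains the region guaranteed for $K$ priority vectors in [5].*

*Proof:* See Appendix H. ∎

Parts (a) and (b) exhibit actual instability, so no sharper analysis of those schemes can close the gap. We do not claim that static priorities match LQF on every graph.

## VI. Conclusion

We determined the stability region and the best efficiency of a single static priority vector on every interference graph. One additional rule in the assignment algorithm attains that efficiency in polynomial time, both offline and online. Our converse results use the correlated arrivals that the model of [1] permits. We leave open the best efficiency under independent arrivals, and the delay of the new assignment.

## Appendix A: Proof of Theorem 1

*Necessity.* Suppose that $i$ is not safe in $\mathcal V_i^p$. Let $H=\mathcal V_i^p\setminus\{i\}$, and let $w$ be a timetable on $H$ attaining $\phi_i=\phi_i(\mathcal V_i^p,\lambda)<\lambda_i$.

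Choose sets $I_1,I_2,\dots$ so that each $I$ occurs $tw_I+O(1)$ times among the first $t$. Always taking the set furthest behind its quota achieves this. Start with empty queues. In slot $t$, give one packet to each link of $I_t$ and none to the rest of $H$. For $j\notin H$, let $A_j(t)=\lfloor\lambda_jt\rfloor$.

These arrivals satisfy $A(t)=\lambda t+O(1)$. By induction, the backlogged links of $H$ in slot $t+1$ are exactly $I_t$, and all of them transmit. Hence $D_i(t)\le\phi_it+O(1)$, and
$$Q_i(t)\ge(\lambda_i-\phi_i)t-O(1).\tag{2}$$

*Sufficiency.* Suppose that every $i$ is safe in $\mathcal V_i^p$. All the linear programs are then feasible, by induction in priority order. Indeed, a feasible timetable for link $i$ has free time at least $\lambda_i$. Inserting $i$ into that much free time gives a feasible timetable for the next link. In particular, $\lambda_i\le1$.

Fix $i$ and let $H=\mathcal V_i^p\setminus\{i\}$. Linear programming duality gives real numbers $c$ and $(y_j)_{j\in H}$, of either sign, such that
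$$c+y(I)\le\mathbf 1_{\{I\cap\mathcal N_i=\emptyset\}}\ \text{ for all independent }I\subseteq H,\qquad c+\sum_{j\in H}y_j\lambda_j\ge\lambda_i.\tag{3}$$

Suppose that $p$ is used in slots $s_0+1,\dots,t$. Put
$$b=b(t)=2\max_{\tau\le t}\|A(\tau)-\lambda\tau\|_\infty,\qquad q_j=\max_{s_0\le\tau\le t}Q_j(\tau).$$
For $s_0\le s\le\tau\le t$, the queueing equation gives
$$|D_j(\tau)-D_j(s)-\lambda_j(\tau-s)|\le b+q_j.\tag{4}$$

Fix $\tau$. Let $s\in[s_0,\tau]$ be the least time such that $Q_i(s),\dots,Q_i(\tau-1)$ are all positive. Either $s=s_0$ or $Q_i(s-1)=0$, so $Q_i(s)\le Q_i(s_0)+1+b$.

In slots $s+1,\dots,\tau$, link $i$ transmits whenever the transmitting subset of $H$ misses $\mathcal N_i$. Summing (3) over these slots and applying (4),
$$D_i(\tau)-D_i(s)\ge\lambda_i(\tau-s)-\sum_{j\in H}|y_j|(b+q_j).$$
At most $\lambda_i(\tau-s)+b$ packets arrive at $i$ in these slots. Therefore
$$q_i\le Q_i(s_0)+1+2b+\sum_{j\in H}|y_j|(b+q_j).$$
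Induction in priority order gives a constant $C$, depending only on the graph, $p$ and $\lambda$, such that
$$\|Q(t)\|_\infty\le C\big(1+b(t)+\|Q(s_0)\|_\infty\big).\tag{5}$$
Since $b(t)=o(t)$ almost surely, taking $s_0=0$ proves stability.

*Closedness.* As the value of a linear program with right-hand side $\lambda$, each $\phi_i$ is piecewise linear and continuous on the closed set where it is finite. We showed that $\Lambda_p^\star$ lies in these sets. The safety inequalities therefore pass to limits. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* Take any timetable on $S\setminus\{i\}$ of length $1$ that serves $\lambda$. The sets meeting $\mathcal N_i$ have total weight at most $\lambda(\mathcal N_i\cap S)$. This proves the first assertion.

Now let $j$ be a sibling of $i$, with common rim $R$. Put $U_i=B_S(i)\setminus R$ and $U_j=B_S(j)\setminus R$. By the definition of the rim, $U_j$ is a clique whose members are adjacent to all of $R$. Also $i\in U_i$ and $i\notin U_j$. Every independent $I\subseteq S\setminus\{i\}$ satisfies
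$$\mathbf 1_{\{I\cap\mathcal N_i=\emptyset\}}\ge|I\cap U_j|-|I\cap U_i|.$$
Indeed, the right side is at most $1$. If it equals $1$, then $I$ misses $U_i$, and $I$ misses $R$ because it meets $U_j$.

Summing over the timetable, the free time of $i$ is at least
$$\lambda(U_j)-\lambda(U_i)+\lambda_i=\lambda_i+\lambda(B_S(j))-\lambda(B_S(i)).$$
This proves the second assertion. ∎

*Lemma 2.* Let $w$ be the given timetable. In each set containing several neighbors of $i$, keep one of them and split the others off as singletons of the same weight. The new timetable $w'$ serves $\lambda$ and has the same free time. Its sets meeting $\mathcal N_i$ have total weight exactly $\lambda(\mathcal N_i\cap S)$.

If $w'$ has length at least $1$, some convex combination of $w$ and $w'$ has length $1$ and free time less than $\lambda_i$. Otherwise, extend $w'$ to length $1$ with the empty set. Its free time becomes $1-\lambda(\mathcal N_i\cap S)$, which is less than $\lambda_i$ because the load exceeds $1$. ∎

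## Appendix C: Proof of Theorem 2

*The bounds and inclusions.* A singleton is sibling-free and has $\delta=1$, so $\Delta^\star\ge1$. Let $p$ attain $\Delta_{\sf sp}$, and let $i$ be the lowest-priority link of a set $S$. Then $\delta(S)\le\alpha(B_S(i))\le\Delta_{\sf sp}$.

The first inclusion follows from (1) and the definition of $\Delta^\star$. If $\lambda\in\Lambda_{\sf sib}$, then every nonempty $S$ contains a safe link by Lemma 1. Repeatedly give such a link the lowest remaining priority and remove it. Theorem 1 shows that the resulting vector stabilizes $\lambda$.

*The converse.* If $\theta>1$, give one link rate $\theta$. So assume $1/\Delta^\star<\theta\le1$. Choose a sibling-free $S$ with $\delta(S)=\Delta^\star>1$. Every rim in $S$ is nonempty, since a clique $B_S(i)$ would force $\delta(S)\le1$.

*Step 1: the rate vector.* Let $M$ range over the maximal independent subsets of $S$. Enlarging independent sets cannot decrease a load, so $\delta(S)$ is attained by a convex combination of the vectors $\mathbf 1_M$. Scale this combination by a factor strictly between $1/\Delta^\star$ and $\theta$. Then add a small positive weight to every $M$. We obtain weights $\mu_M>0$ such that $x=\sum_M\mu_M\mathbf 1_M$ satisfies
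$$\sum_M\mu_M<\theta,\qquad x(B_S(i))>1\quad\text{for all }i\in S.$$

For $j\in S$, put $\varepsilon_j=\varepsilon N^{-|R_S(j)|}$. Choose $\varepsilon>0$ so small that
$$\sum_{j\in S}\varepsilon_j<\min\Big\{\theta-\sum_M\mu_M,\ \min_M\mu_M\Big\}.\tag{6}$$
Let $\lambda_j=x_j+\varepsilon_j$ on $S$ and $\lambda_j=0$ elsewhere. Serving the increments as singletons shows that $\lambda\in\theta\Lambda_{\sf opt}$.

*Step 2: no link is safe in $S$.* Fix $i\in S$. Start with the timetable that puts weight $\mu_M$ on $M\setminus\{i\}$ for each $M$. It serves $x$ on $S\setminus\{i\}$. By maximality, $M$ misses $\mathcal N_i$ exactly when $i\in M$. The free time of $i$ is therefore $x_i$.

For each $j\in S\setminus\{i\}$, we now add $\varepsilon_j$ to the service of $j$, leaving the service of all other links unchanged. There are three cases.

1. *The link $j$ is adjacent to $i$.* Add $\{j\}$ with weight $\varepsilon_j$. The free time does not change.

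2. *The link $j$ is adjacent neither to $i$ nor to some $r\in R_S(i)$.* Choose another $r'\in R_S(i)$ nonadjacent to $r$, and a maximal independent set $M\supseteq\{r,r'\}$. Note that $i\notin M$. Move weight $\varepsilon_j$ from $M$ to $M\setminus\{r\}$, and add $\{j,r\}$ with weight $\varepsilon_j$. All three sets meet $\mathcal N_i$, so the free time does not change.

3. *The link $j$ is nonadjacent to $i$ and adjacent to all of $R_S(i)$.* Add $\{j\}$ with weight $\varepsilon_j$, which increases the free time by $\varepsilon_j$. Each member of $R_S(i)$ is nonadjacent to another member, and both lie in $B_S(j)$. Hence $R_S(i)\subseteq R_S(j)$. The inclusion is strict because $i$ and $j$ are not siblings. Thus $\varepsilon_j\le\varepsilon_i/N$.

By (6), all weights remain nonnegative and the final length is less than $\theta\le1$. The final timetable serves $\lambda$. Its free time is at most
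$$x_i+(N-1)\varepsilon_i/N<\lambda_i .$$
By Lemma 2, link $i$ is not safe in $S$.

*Step 3: every priority vector fails.* Given $p$, let $i$ be the lowest-priority link of $S$. Then $S\subseteq\mathcal V_i^p$, and the other links of $\mathcal V_i^p$ have rate zero. So $i$ is not safe in $\mathcal V_i^p$, and Theorem 1 gives $\lambda\notin\Lambda_p^\star$. ∎

## Appendix D: Proof of Corollary 1

By Theorem 2, $\Lambda^\star=\Lambda_{\sf opt}$ is equivalent to $\Delta^\star=1$, and it implies $\Lambda_{\sf sib}=\Lambda_{\sf opt}$.

If some rim in $S$ is empty, then $\delta(S)\le1$. Suppose instead that all rims in $S$ are nonempty. For each $i\in S$, every maximal independent subset of $S$ meets $B_S(i)$, and at least one meets it twice or more. Averaging all these subsets gives $\delta(S)>1$. This proves the characterization.

Every nonempty induced subgraph of a chordal graph has a simplicial vertex, whose rim is empty.

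Every nonempty induced subgraph of a distance-hereditary graph has a vertex of degree at most one or a pair of twins [10]. Twins are vertices with the same neighbors outside the pair. A vertex of degree at most one has an empty rim, and nonadjacent twins have equal rims. For adjacent twins, delete one and use induction. Restoring it adds it to exactly those rims that contain its twin, which preserves both empty rims and siblings. ∎

## Appendix E: Proof of Theorem 3

Maintain the numbers $c_{ij}=|B_S(i)\setminus B_S(j)|$. They take $O(N^3)$ operations to initialize and $O(N^2)$ to update after a removal. We have $R_S(i)=\{j\in B_S(i):c_{ij}>0\}$. In $O(N^2)$ operations we can compute all loads, radix-sort the indicator vectors of the rims, and search each class of equal nonempty rims for a nonadjacent pair. The total cost is $O(N^3)$.

Call $\hat\lambda$ *accurate* if it preserves every strict inequality among the finitely many numbers $1$ and $\lambda(X)$, $X\subseteq\mathcal V$. Every estimate close enough to $\lambda$ is accurate. A weak inequality between such numbers that holds for an accurate estimate also holds for $\lambda$.

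Consequently, with an accurate estimate, each removed link $k$ has one of the following properties under the true rates:

1. Its load is at most $1$.
2. Its load is at most that of a sibling.
3. It has minimum load in a sibling-free set.

For $\lambda\in\Lambda_{\sf sib}$, the third property implies the first. By Lemma 1, $k$ is safe in the current set $S=\mathcal V_k^p$. Theorem 1 gives stability, and Theorem 2 gives the efficiency. ∎

## Appendix F: Proof of Theorem 4

*(a)* Fix a sample path with $A(t)/t\to\lambda$. All sufficiently late estimates are accurate. At such an update, a retained vector $p$ satisfies $\lambda\in\Lambda_p\subseteq\Lambda_p^\star$, and a new vector stabilizes $\lambda$ by Theorem 3. There are finitely many vectors, so (5) holds in all late frames with one constant $C$.

Counting arrivals gives $\|Q(t_{l-1})\|_\infty=O(t_{l-1})=o(t_l)$. Applying (5) with $s_0=t_{l-1}$ gives $\|Q(t_l)\|_\infty=o(t_l)$. Applying it again with $s_0=t_l$ gives $\|Q(t)\|_\infty=o(t)$, uniformly for $t_l\le t\le t_{l+1}$.

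If $\lambda$ is in the interior of $\Lambda_{\sf sp}$, every nonempty set has a link of load less than $1$. A run with an accurate estimate then never changes $k$ in step 3. Its output $p$ satisfies the inequalities of $\Lambda_p$ strictly at $\lambda$, so $p$ is retained at all later updates.

*(b)* Suppose that such a rule stabilizes some $\lambda\notin\Lambda^\star$. Each $p$ has an arrival sequence satisfying (2). Let $\eta>0$ be the least of the finitely many growth rates in (2). We construct a single arrival sequence in stages $r=1,2,\dots$.

In stage $r$, first supply the increments of $\lfloor\lambda t\rfloor$ until an update time $t_l$ with $\|Q(t_l)\|_1\le t_l/r$. Such a time exists, since otherwise continuing forever would give an unstable sequence of rate $\lambda$. Next, stop the arrivals until the queues are empty. This takes at most $t_l/r$ slots. Finally, until $t_{l+1}$, supply the sequence from (2) for the vector in use.

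At the end of the stage,
$$\|Q(t_{l+1})\|_\infty\ge\eta(t_{l+1}-2t_l)-O(1),$$
so the network is unstable. Writing $l=l(r)$, stage $r$ contributes $O(1+t_{l(r)}/r)$ to the deviation of $A(t)$ from $\lambda t$. Only $O(1)$ of this occurs before time $t_{l(r)}$. These times at least double from one stage to the next, so the total deviation is $o(t)$. The sequence therefore has rate $\lambda$, a contradiction. ∎

## Appendix G: Proof of Theorem 5

Let $\chi_f(F)$ be the fractional chromatic number of $F$, that is, the least length of a timetable serving rate $1$ at every vertex. We use the following known fact. There is a polynomial-time map from Boolean formulas $\psi$ to pairs $(F,k)$, with $k$ a positive integer, such that $\chi_f(F)\le k$ if $\psi$ is satisfiable and $\chi_f(F)\ge3k$ otherwise. It follows from the polynomial hardness gap for the chromatic number [11] and the inequalities $\chi_f\le\chi\le(1+\ln|V(F)|)\chi_f$ [12].

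*Construction.* Take two formulas $\psi_1,\psi_2$, with images $(F_a,k_a)$ for $a=1,2$. Add isolated vertices so that both graphs have $n\ge3\max(k_1,k_2)$ vertices. Choose a prime $m\ge3n+2$ with $m=O(n)$.

Let $W_0$ be the incidence graph of the points and non-vertical lines of $\mathbb Z_m^2$. It is bipartite and $m$-regular on $2m^2$ vertices, and any two vertices have at most one common neighbor. For $a=1,2$, obtain $W_a$ from a new copy of $W_0$ by placing the edges of $F_a$ on $n$ of its points. Then
$$\chi_f(F_a)\le\chi_f(W_a)\le\chi_f(F_a)+1,\qquad\chi(W_a)\le n+1 .$$

The network has three groups: $W_0$, $W_1\cup\{z_1\}$ and $W_2\cup\{z_2\}$. Links in different groups conflict, and $z_a$ has no neighbor in its own group. Each link of $W_a$ has rate $\rho_a$, and each $z_a$ has rate $\eta$, where
$$\rho_0=\frac1{2(m+1)},\qquad \rho_a=\frac{\eta}{3k_a}\quad(a=1,2),$$
and $\eta$ is determined by $\lambda(W_1)+\lambda(W_2)+\eta=\tfrac12$.

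*If $\psi_a$ is unsatisfiable, then $\lambda\in\Lambda^\star$.* Give the highest priorities to $W_1\cup W_2\cup\{z_{3-a}\}$, whose total rate is $1/2$. Place $W_0$ next, so that its loads are at most $1$. Place $z_a$ last. Every independent set meeting $W_a$ is free for $z_a$. In any timetable serving $\lambda$, these sets have weight at least $\rho_a\chi_f(W_a)\ge\eta$. Thus every link is safe.

*The last link of any stabilizing vector is some $z_a$ with $\psi_a$ unsatisfiable.* All loads in the full network exceed $1$. They equal $1+\eta$ on $W_0$, and elsewhere they are at least $\lambda(W_0)>1$. We can therefore use Lemma 2 to exclude every other choice of last link.

Serve the three groups separately, using only nonempty sets. We allow time $1/2$ for $W_0$ and time $\lambda(W_a)$ for group $a=1,2$, which totals less than $1$. These allowances suffice for the two groups not containing the last link: $W_0$ is bipartite, and $z_a$ can transmit alongside $W_a$. Those two groups contribute no free time. It remains to serve the group of the last link.

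If the last link is $z_a$ and $\psi_a$ is satisfiable, serve $W_a$ in time at most $\rho_a(k_a+1)<\eta$. Lemma 2 shows that $z_a$ is unsafe.

Suppose that the last link is $x\in W_a$, with $a\in\{0,1,2\}$. Give each neighbor of $x$ in $W_a$ its own period of length $\rho_a$. This respects the allowance. At least $m-n\ge2(n+1)$ of these neighbors lie outside the copy of $F_a$, where $F_0$ is empty. Any link of $W_a$ other than $x$ is adjacent to at most one of them.

Properly color the non-neighbors of $x$ in $W_a\setminus\{x\}$ with $n+1$ colors, and reserve the periods of two of these neighbors for each color. Each non-neighbor can join one of its two reserved periods. If $a\ne0$, also put $z_a$ in any $3k_a$ periods. This serves the group with no free time for $x$, so $x$ is unsafe.

*Consequences.* Taking $\psi_1=\psi_2$ proves coNP-hardness. For the second assertion we use the self-reduction argument of Selman [13].

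Suppose that a polynomial-time assignment algorithm exists, and cut it off at its time bound on all inputs. Given a formula, let $\psi_1,\psi_2$ be its two restrictions on one variable. If the algorithm places $z_a$ last, keep $\psi_{3-a}$. Otherwise keep either one. When exactly one restriction is satisfiable, this procedure keeps it. Repeating for all variables finds a satisfying assignment whenever one exists, so P = NP. ∎

## Appendix H: Proof of Theorem 6

*The lower bound.* We show that $\Delta^\star\le2$. Let $S$ be sibling-free with $\delta(S)>1$, so that all its rims are nonempty. Let $U_h$ be the set of $u$-links of cluster $h$ that lie in $S$. For $v_{h,a}\in S$,
$$R_S(v_{h,a})=\bigcup\{U_g:\ g\ne h,\ |U_g|\ge2\}.$$
This does not depend on $a$. Hence $S$ has at most one $v$-link in each cluster.

Two links of $U_h$ whose partners $v_{h,a}$ are both absent from $S$ have the same neighbors in $S$, and would be siblings. Hence $|U_h|\le2$. If $S$ had no $v$-link, the same argument would give $|U_h|\le1$ for all $h$. Then $S$ would be a clique, contrary to $\delta(S)>1$. So $S$ contains a $v$-link $v$, and $\delta(S)\le\alpha(B_S(v))\le2$.

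*The upper bounds.* The $n^2$ sets
$$M_{h,a}=\{u_{h,a}\}\cup\{v_{h,b}:b\ne a\}$$
are maximal independent sets of $G_n$. Their average $\nu$ has rate $1/n^2$ on each $u$-link and $(n-1)/n^2$ on each $v$-link. We can serve all $v$-links together, and then the $u$-links one cluster at a time. Therefore
$$\nu\in\frac{2n-1}{n^2}\,\Lambda_{\sf opt}.$$
For (a) and (b), it is enough to find unstable rates arbitrarily close to $\nu$.

*(a)* Let $\lambda=(1+\varepsilon)\nu$ with $\varepsilon>0$ small. Suppose that all $u$-links remain and every cluster still has a $v$-link. Then each $v$-link has load $1+\varepsilon$, while each $u$-link has load at least
$$(1+\varepsilon)\,\frac{1+n(n-1)+(n-1)^2}{n^2}>1+\varepsilon .$$
So the rule of [1] removes only $v$-links until it removes the last $v$-link of some cluster $h$. Call this link $v$, and let $S$ be the set just before its removal.

Put weight $(1+\varepsilon)/n^2$ on $\{u_{h,1},\dots,u_{h,n}\}$ and on each $M_{g,b}\cap S$ with $g\ne h$. This timetable serves $\lambda$ on $S\setminus\{v\}$ and gives $v$ no free time. Its length is $(1+\varepsilon)(n^2-n+1)/n^2\le1$. By Lemma 2 and Theorem 1, the assigned vector does not stabilize $\lambda$.

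*(b)* We use the traffic pattern of [7]. Starting from empty queues, let the arrivals cycle through the sets $M_{h,a}$, one set per slot. Every $r$ slots, also add one packet to every link.

By induction, the queue vector after each arrival has the form $c\mathbf 1+\mathbf 1_M$, where $M$ is the set that just arrived. LQF considers the links of $M$ first. Since $M$ is maximal, it serves exactly $M$. Thus $c$ grows at rate $1/r$, and $\nu+\frac1r\mathbf 1$ is not stabilized for any $r$.

*(c)* Give each $u$-link rate $\theta/n$ and each $v$-link rate zero. This vector lies in $\theta\Lambda_{\sf opt}$. Apply (1) to the set of all $u$-links. For every $x\in\Lambda_{\sf sp}$, there is a cluster outside which the $u$-links have total rate at most $1$.

A convex combination of $K$ such points singles out at most $K$ clusters. The $u$-links of the remaining clusters then have total rate at most $1$. Hence $(n-K)\theta\le1$, and $\theta\le2/n$. ∎
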